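# A Short Proof of the Generalization Guarantee for Joint Edge-Model Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2023) bound the number of labels and iterations that a max-pooling graph neural network (GNN) needs to reach zero generalization error under edge sampling and magnitude pruning. We show that their theorem is false as printed, because the ranking used for pruning can be decided by the random initialization. We then give a short, complete proof of a corrected statement. It keeps their two-stage algorithm, with a corrected pre-training length, and their formulas for the sample complexity and the number of iterations, under explicit side conditions. The proof compares each example with its copy of the opposite label. This gives one inequality, valid for every neuron, that replaces the analysis of "unlucky" neurons.

## 1 Introduction

GNN training can be made cheaper by aggregating over a sample of each neighborhood (Hamilton et al., 2017), or by removing small weights and re-training the rest (Frankle & Carbin, 2019). Zhang et al. (2023) analyze the two methods together. Their data consist of $L$ orthogonal patterns, two of which determine the label. A sample of $r$ neighbors contains a class-relevant pattern with probability at least $\alpha$, and a fraction $\beta$ of the neurons is pruned. Their Theorem 1 asserts that, with step size $\eta$,

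$$
\Omega\big(\alpha^{-2}(1+r^2)(1-\beta)^2L^2\log q\big)\ \text{labels}\quad\text{and}\quad \Omega\big(\eta^{-1}\alpha^{-1}(1-\beta)L\big)\ \text{iterations}
$$

give zero generalization error with probability $1-q^{-10}$. The proof, the only one we know of, uses eight lemmas and follows lucky and unlucky neurons separately, direction by direction.

**Contributions.** We do not prove the printed statement, since it has counterexamples (Proposition 1). We prove a corrected version with the same two bounds (Theorem 1), from three deterministic lemmas and one probability estimate. No lemma of Zhang et al. is used. Section 3.1 lists the differences between the two statements, including those we have not shown to be necessary.

## 2 Graph Neural Networks: Formulation and Algorithm

We use the conventions in which Zhang et al. carry out their proof (their Appendices C and E). Both output signs are pruned equally, the output is averaged over the surviving neurons, and the update has no factor $1/K$.

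### 2.1 Problem Formulation

Each node $v$ has a feature $x_v\in\mathbb R^d$, a label $y_v\in\{\pm1\}$, and a neighborhood $\mathcal N(v)$ that includes $v$. Labels are known on a set $\mathcal D$. On a list $S$ of features, a neuron $w$ outputs

$$h(w;S)=\max_{x\in S\cup\{0\}}\langle w,x\rangle .$$

We call the maximizer $M(w;S)$ the *winner*. Ties go first to $0$ and then to the earliest entry of $S$.

There are $K$ positive neurons $w_k$ and $K$ negative neurons $u_k$. If $\mathcal K_+$ and $\mathcal K_-$ index the survivors of pruning, the network computes

$$
g(v)=\frac1{(1-\beta)K}\Big[\sum_{k\in\mathcal K_+}h(w_k;X_{\mathcal N(v)})-\sum_{k\in\mathcal K_-}h(u_k;X_{\mathcal N(v)})\Big].
$$

The generalization error $I(g)$ is the mean hinge loss over all nodes. Thus $I(g)=0$ exactly when $y_vg(v)\ge1$ for every $v$.

### 2.2 Learning Algorithm

Neurons are initialized independently from $N(0,\delta^2I_d)$, and $\eta=10\delta$. A *stage* of length $H$ splits $\mathcal D$ into disjoint batches $\mathcal D^{(0)},\dots,\mathcal D^{(H-1)}$ of size $B=|\mathcal D|/H$. It samples a list $S_v$ of at most $r$ neighbor features for each $v\in\mathcal D$, and iterates

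$$
w^{t+1}=w^t+\frac\eta B\sum_{v\in\mathcal D^{(t)}}y_vM(w^t;S_v). \tag{1}
$$

Negative neurons use $-y_v$ in place of $y_v$. The algorithm has three steps.

1. **Pre-training.** Run a stage of length $T'$.
2. **Pruning.** For each sign, keep the $(1-\beta)K$ neurons of largest norm.
3. **Re-training.** Reset the survivors to their initial weights and run a stage of length $T$.

We take $B$ and $(1-\beta)K$ to be integers.

## 3 Theoretical Analysis

### 3.1 Takeaways of the Theoretical Findings

**(T1) What is recovered.** Suppose $d\log q=O(L^2)$, the step size is a constant, and $\beta\le1-L^{-1/2}(\log L)^{1/4}$. Then Theorem 1 gives both of the claimed orders, for noise of order $1/L$. The required width improves from $L^2\log q$ to $O(L\log q)$.

**(T2) What has to change.** We lengthen the pre-training, let the hypotheses depend on $d$, and impose a minimum batch size. Proposition 1 shows that some change of each kind is unavoidable.

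**(T3) Where we fall short without proving that we must.**

- The noise bound has a small absolute constant, where the printed one is $\sigma<1/L$.
- We require $q\ge L$ and $\delta^2\log q\le1$.
- For $\beta$ beyond the range in (T1), the factor $(1-\beta)^2L^2$ in the label count becomes $O(L\log L)$, and the noise bound can lose a factor $\log L$. The original argument does not reach the claimed count either, since the proof of its pruning lemma (Lemma 7) asks for $L^2$ at every $\beta$.
- We assume that different batches are independent. The original proof treats labels as independent of the current weights without stating a hypothesis that ensures this.

### 3.2 Formal Theoretical Results

**Data model.** Let $p_1,\dots,p_L$ be orthonormal, with $3\le L\le d$. The patterns $p_+=p_1$ and $p_-=p_2$ are *relevant*, and the others are *irrelevant*. A *feature of pattern* $p_j$ is any vector $p_j+z$ with $\|z\|\le\sigma$. Every node carries such a feature.

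An *example* is a pair $(y_v,S_v)$. Its *template* is obtained from $S_v$ by replacing each occurrence of $p_{y_v}$ with a blank, keeping all noise vectors.

**(A1)** Each $\mathcal N(v)$ contains the pattern $p_{y_v}$ and does not contain $p_{-y_v}$.

**(A2)** In each example, $y_v$ is a fair sign independent of the template. The template contains a blank with probability $\alpha_v\ge\alpha$.

**(A3)** In each stage, the initialization and the batches are mutually independent. The examples in a batch have a dependency graph of maximum degree at most $r^2$, meaning that two disjoint sets of examples with no edge between them are independent.

Assumption (A2) makes precise the class symmetry used in Appendices C.1 and H of Zhang et al. The degree bound is the one in the proof of their Lemma 2. The two stages may depend on each other arbitrarily. Let $\bar\alpha\ge\alpha$ be the mean of $\alpha_v$ over the pre-training examples.

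**Theorem 1.** *The following holds for every sufficiently large absolute constant $C$. Let $q\ge L$, $0<\delta\le(\log q)^{-1/2}$ and $\beta\in[0,1-1/L)$. Put*

$$
\Lambda=L+\sqrt{d\log q}+\log q,\qquad 
\kappa=\begin{cases}1,&\beta\le1-L^{-1/2},\\ \sqrt{\log L},&\text{otherwise.}\end{cases}
$$

*Assume (A1)–(A3), $\sigma\le1/(C\kappa^2\Lambda)$, $K\ge CL\log q$, and*

- **(C1)** $\ |\mathcal D|\ge C\alpha^{-2}(1+r^2)(1-\beta)^2L^2\log q$;
- **(C2)** $\ T\ge C\eta^{-1}\alpha^{-1}(1-\beta)L$;
- **(C3)** $\ \sqrt C\kappa\Lambda\le\bar\alpha T'\le2\sqrt C\kappa\Lambda$;
- **(C4)** $\ B\ge C\alpha^{-1}(1+r^2)\sqrt{\log L}\,\log q$ *in both stages.*

*Then $I(g)=0$ with probability at least $1-q^{-10}$.*

Conditions (C1) and (C2) are those of Zhang et al., whose additional factors lie between $1$ and $4$. In the regime (T1) we have $\Lambda=O(L)$ and $\kappa=1$. If $T$ has the order in (C2), then (C4) follows there from (C1) with a larger constant.

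**Proposition 1.** *Whatever constants are hidden in Theorem 1 of Zhang et al., there are noiseless instances that satisfy its hypotheses and (A1)–(A3), yet have $\Pr(I(g)=0)<1/2$. This happens*

*(a) with $d=L$ and their choice $T'=\|X\|_\infty/\eta$, where $\|X\|_\infty$ is the largest absolute feature entry;*

*(b) with large $d$, for every choice of $T'$.*

*Moreover, (c) Theorem 1 above becomes false if (C4) is deleted.*

### 3.3 Technical Contributions

First, unlucky neurons need no dynamics of their own. In conditional mean, the irrelevant coordinates of any positive neuron gain at most what its $p_-$ coordinate loses. That coordinate stops falling once $p_-$ no longer activates the neuron. The resulting Lemma 1 controls both the test error and the norms used for pruning.

Second, we bound the accumulated sampling error as a single vector. Its size after re-training depends on $|\mathcal D|$ rather than on the batch size. This gives (C1) for disjoint mini-batches, with no union bound over directions, neurons or iterations.

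### 3.4 The Proof Sketch

Let $\tau\ge\alpha\eta T/2$ be the total signal in re-training. A fraction of order $1/L$ of the positive neurons starts with $p_+$ in the lead. These neurons keep the lead, survive pruning, and output at least $\tau/2$ on every positive node. They contribute order $\tau/((1-\beta)L)$ to $g$. By Lemma 1, the negative neurons output only error terms on such a node, and the hypotheses make these a small fraction of that contribution.

## 4 Conclusions

Once the pre-training length is corrected, the two bounds of Zhang et al. follow from a comparison between an example and its label-swapped copy. We leave open whether the restrictions in (T3) can be removed.

---

# Supplementary Materials

## A Related Works

**Max-pooling networks.** The pattern model, lucky neurons, and the induction showing that they stay lucky are due to Brutzkus & Globerson (2021). From Zhang et al. (2023) we take the plan of showing that lucky neurons survive pruning and dominate the output. Exchanging $p_+$ with $p_-$, and observing that an inactive coordinate stops decreasing, also appear in their proofs of Lemmas 2 and 4.

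**Stochastic tools.** Splitting one-pass SGD into a drift and a martingale is standard; see, for example, Abbe et al. (2023). Coloring a dependency graph follows Janson (2004).

**Other work on sparsification.** Wolfe et al. (2021) study how much pre-training a different pruning rule requires. Sun et al. (2025) analyze graph sparsification for another architecture and data model.

## B Notations

Put

$$\ell=\log q,\qquad m=(1-\beta)L>1,\qquad \Delta=1+r^2,\qquad \gamma=\frac{\delta}{2\sqrt{\log L}}.$$

Write $w[j]=\langle w,p_j\rangle$ and $s_+=\max(s,0)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants that do not depend on $C$. Since $\sigma$ is only an upper bound, we may take $\sigma>0$.

We treat positive neurons, as negative neurons are symmetric. Neurons do not interact in (1), so we define the re-training trajectory of every neuron, pruned or not. We never condition on the outcome of pruning.

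**Decomposition.** Fix a neuron and a stage. Let $M_v$ be the winner on example $v$, and let $\pi_v$ be its pattern, with $\pi_v=0$ if $M_v=0$. With sums over the first $t$ batches,

$$
w^t=w^0+a^t+\zeta^t,\qquad a^t=\frac\eta B\sum y_v\pi_v,\qquad \zeta^t=\frac\eta B\sum y_v(M_v-\pi_v).
$$

Define $\bar a^t$ and $\bar\zeta^t$ by replacing each summand with its conditional mean given the *past*, that is, the initialization and the earlier batches of this stage. The following quantities are nondecreasing in $t$:

$$
\tau_t=\frac\eta{2B}\sum\alpha_v\ \ge\ \frac{\alpha\eta t}2,\qquad
\xi_t=\max_{s\le t}\Big(\|a^s-\bar a^s\|+\frac{\|\zeta^s-\bar\zeta^s\|}\sigma\Big),
$$

$$
\nu_t=\sigma(2\tau_t+\xi_t),\qquad f_j(t)=|w^0[j]|+\sigma\|w^0\|+3\nu_t+\eta .
$$

**Label swap.** Let $\pi_v^\pm$ be the winning pattern when the blanks of the template are filled with $p_\pm$. By (A2) and (A3),

$$
\mathbb E[y_v\pi_v\mid\text{past}]=\tfrac12\,\mathbb E[\pi_v^+-\pi_v^-\mid\text{past}], \tag{2}
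$$

and the same identity holds for the winner's noise. A template without a blank contributes zero. Hence $\|\bar a^t\|\le2\tau_t$ and $\|\bar\zeta^t\|\le2\sigma\tau_t$, so $\|a^t\|\le2\tau_t+\xi_t$ and $\|\zeta^t\|\le\nu_t$. For every feature $x$ of pattern $p_j$, it follows that

$$
\big|\langle w^t-w^0,x\rangle-a^t[j]\big|\le\sigma\|a^t\|+2\|\zeta^t\|\le3\nu_t. \tag{3}
$$

**Lucky neurons and rivals.** Let $G$ be standard normal, and define $\theta>1$ by $\Pr(G>\theta)=1/(50L)$. Let $\theta_0=\theta-1$ if $\kappa=1$, and $\theta_0=\theta$ otherwise. A neuron is

- *lucky* if $w^0[1]>\delta\theta+2\gamma$ and $w^0[j]\le\delta\theta$ for all $j\ge2$;
- a *rival* if $w^0[1]>\delta\theta_0$.

For both values of $\kappa$, a lucky neuron has $w^0[1]>\delta\theta_0+\delta/\kappa$.

**Error level.** The *error level* $\Phi$ of a neuron is the largest of

$$
1,\quad \frac{\max_j|w^0[j]|}{\delta\sqrt\ell},\quad
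\frac{\big|\|w^0\|^2-\delta^2d\big|+\sum_jw^0[j]^2}{\delta^2\Lambda},\quad
\frac{\xi_H}{\eta\sqrt{\Delta\ell H/B}},\quad
\sqrt C\max_{t\le H}\frac{\xi_t}{\gamma+\tau_t}, \tag{4}
$$

where the last two are included for both stages. Since $(d+\Lambda)\log L\le2\Lambda^2$,

$$
\|w^0\|\le3\Phi\gamma\Lambda,\qquad\text{and so}\qquad\sigma\|w^0\|\le3\Phi\gamma/C. \tag{5}
$$

## C Useful Lemmas

Lemma 1 confines every neuron in all pattern directions other than $p_+$.

**Lemma 1.** *For every neuron, stage and time $t$,*

$$
a^t[j]\ge-f_j(t)\ \text{ for all } j,\qquad\text{and}\qquad\Big(\sum_{j\ge2}(a^t[j])_+^2\Big)^{1/2}\le f_2(t)+2\xi_t .
$$

Lemma 2 contains all the probability estimates. Let $c_0=10^{-5}$ and $\rho=c_0/L$.

**Lemma 2.** *There is an absolute constant $C_0$, independent of $C$, such that with probability at least $1-3q^{-12}$:*

*(i) at least $2\rho K$ neurons are lucky, and at most $(1-\beta)K/2$ are rivals;*

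*(ii) the mean of $\Phi$ over every set of at least $\rho K$ neurons is at most $C_0$.*

Call a neuron *regular* if $\Phi\le C_0$. The last two lemmas describe regular lucky neurons.

**Lemma 3.** *In either stage, a regular lucky neuron satisfies $\langle w^t,x_+-x\rangle>\tau_t/2$ for all $t$. Here $x_+$ is any feature of pattern $p_+$, and $x$ is $0$ or any feature of another pattern.*

**Lemma 4.** *After pre-training, every regular lucky neuron has larger norm than every regular neuron that is not a rival.*

## D Proof of Main Theorem

Assume the event of Lemma 2 for both signs. It fails with probability at most $6q^{-12}\le q^{-10}$.

**Neurons whose sign matches the label.** By Lemma 2(ii), fewer than $\rho K$ neurons are irregular. So at least $\rho K$ are both regular and lucky. By Lemma 4, only rivals and irregular neurons can have norm at least that of such a neuron. They number at most $(1-\beta)K/2+\rho K\le(1-\beta)K$, so every regular lucky neuron survives. By Lemma 3 and (A1), each outputs at least $\tau_T/2$ on every positive node after re-training.

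**Neurons of the opposite sign.** By (A1), (3) and Lemma 1, the output of any re-trained positive neuron on any negative node is at most

$$
2\max_jf_j(T)+2\xi_T\ \lesssim\ \Phi+\Phi\,\eta T\sqrt{\frac{\Delta\ell}{|\mathcal D|}}+\sigma\tau_T\ \lesssim\ \frac{\Phi\,\tau_T}{\sqrt C\,m}.
$$

The first inequality uses (4), (5) and $\delta\sqrt\ell\le1$. The second uses (C2), (C1) and $\sigma\le1/(Cm)$ for the three terms in turn. By Lemma 2(ii), the mean of $\Phi$ over the survivors is at most $C_0$.

The same bounds hold with the signs exchanged. Since (C2) gives $\tau_T\ge Cm/2$, every node satisfies

$$
y_vg(v)\ \ge\ \frac{\rho}{1-\beta}\cdot\frac{\tau_T}2-O\Big(\frac{\tau_T}{\sqrt C\,m}\Big)
=\Big(\frac{c_0}2-O(C^{-1/2})\Big)\frac{\tau_T}m\ \ge\ 1
$$

for large $C$. ∎

## E Proof of Useful Lemmas

### E.1 Proof of Lemma 1

The coordinate $a[j]$ changes at step $s$ only if some feature $x$ of pattern $p_j$ wins. In that case (3) gives

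$$0<\langle w^s,x\rangle\le|w^0[j]|+\sigma\|w^0\|+a^s[j]+3\nu_s .$$

One step changes $a[j]$ by at most $\eta$. Taking the last such $s<t$ proves $a^t[j]\ge-f_j(t)$. If there is no such step, then $a^t[j]=0$.

Suppose $\pi_v^+$ is an irrelevant pattern and $\pi_v^-\ne p_-$. Then neither winner fills a blank, so the two winners coincide. Therefore every template satisfies

$$
\sum_{j\ge2}\big((\pi_v^+-\pi_v^-)[j]\big)_+\ \le\ \mathbf 1\{\pi_v^-=p_-\}\ =\ -(\pi_v^+-\pi_v^-)[2].
$$

By (2) and subadditivity of the positive part,

$$\sum_{j\ge2}(\bar a^t[j])_+\le-\bar a^t[2]\le f_2(t)+\xi_t .$$

The Euclidean norm is at most the sum of the absolute coordinates, and passing from $\bar a^t$ to $a^t$ costs at most $\xi_t$. ∎

### E.2 Proof of Lemma 2

**Statement (i).** Let $\theta'=\sqrt{2\log(100L)}$, so that $\Pr(\theta<G\le\theta')\ge1/(100L)$. Shifting this interval by $s=(\log L)^{-1/2}$ multiplies the density by at least $e^{-s\theta'-s^2/2}\ge e^{-4}$. Independently, all other coordinates are at most $\delta\theta$ with probability at least $49/50$. So a neuron is lucky with probability at least $4\rho$.

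A neuron is a rival with probability at most $(1-\beta)/4$. This is immediate when $\theta_0=\theta$. When $\theta_0=\theta-1$, Cauchy–Schwarz gives

$$\Pr(G>\theta-1)=\mathbb E\big[e^{G-1/2}\mathbf 1\{G>\theta\}\big]\le\sqrt{e/(50L)}\le(1-\beta)/4 .$$

The initial weights are independent. By Chernoff's bounds, the two counts fail with probabilities at most $e^{-\rho K/2}$ and $e^{-(1-\beta)K/12}$. Both are at most $q^{-12}$.

**Statement (ii).** Write $\|Y\|_{(\ell)}=(\mathbb E|Y|^\ell)^{1/\ell}$. We first show $\|\Phi\|_{(\ell)}\lesssim1$, using two standard inequalities.

- For a chi-square variable, $\Pr(|\chi_n^2-n|\ge2\sqrt{ns}+2s)\le2e^{-s}$ (Laurent & Massart, 2000, Lemma 1).
- If a martingale $F$ in a Hilbert space starts at $0$ and has $n$ increments of norm at most $b$, then $\Pr(\max_i\|F_i\|\ge s)\le2e^{-s^2/(2nb^2)}$ (Pinelis, 1994, Theorem 3.5).

Integrating the tails gives $\|\chi^2_n-n\|_{(\ell)}\lesssim\sqrt{n\ell}+\ell$ and $\big\|\max_i\|F_i\|\big\|_{(\ell)}\lesssim b\sqrt{n\ell}$.

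The second quantity in (4) has norm at most $L^{1/\ell}\|G\|_{(\ell)}/\sqrt\ell\lesssim1$. The third is handled by the chi-square bound with $n=d$ and $n=L$.

For the last two, properly color the dependency graph of each batch with $\Delta$ colors. Fix a color. In each successive batch, reveal the examples of that color one at a time, and then reveal the rest. By (A3), this color's contributions to $a-\bar a$ and to $(\zeta-\bar\zeta)/\sigma$ are martingales with increments of norm at most $2\eta/B$. If color $i$ occurs $n_i$ times in the first $t$ batches, Minkowski's inequality and Cauchy–Schwarz give

$$
\|\xi_t\|_{(\ell)}\lesssim\frac{\eta\sqrt\ell}B\sum_{i=1}^\Delta\sqrt{n_i}\le\eta\sqrt{\Delta\ell t/B}. \tag{6}
$$

This handles the fourth quantity. For the fifth, group the times by $2^i\gamma\le\gamma+\tau_t<2^{i+1}\gamma$. These groups are deterministic, and group $i$ has $t\le2^{i+2}\gamma/(\alpha\eta)$. By (6), (C4) and $\eta/\gamma=20\sqrt{\log L}$,

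$$
\Big\|\max_t\frac{\xi_t}{\gamma+\tau_t}\Big\|_{(\ell)}\lesssim\sum_{i\ge0}2^{-i/2}\sqrt{\frac{\Delta\ell\eta}{\alpha\gamma B}}\lesssim C^{-1/2}.
$$

Thus $\|\Phi\|_{(\ell)}\le A$ for an absolute constant $A$. By Markov's inequality, $\sum_k\Phi_k^\ell\le q^{12}KA^\ell$ with probability at least $1-q^{-12}$. On this event, Jensen's inequality bounds the mean of $\Phi$ over any set of at least $\rho K$ neurons by

$$(q^{12}/\rho)^{1/\ell}A\le e^{13}A/c_0=:C_0. \qquad ∎$$

### E.3 Proof of Lemma 3

For large $C$, luck, (4) and (5) give

$$
\langle w^0,x_+-x\rangle>2\gamma-2\sigma\|w^0\|\ge\gamma,\qquad 2\xi_t+6\nu_t\le(\gamma+\tau_t)/2 .
$$

Suppose the claim holds at all times before $t$. At those times, $\pi_v^+=p_+$ for every template with a blank. By (2), $\bar a^t[1]=\tau_t$ and $\bar a^t[j]\le0$ for $j\ge2$. Now (3) yields

$$\langle w^t,x_+-x\rangle>\gamma+\tau_t-2\xi_t-6\nu_t\ge\tau_t/2. \qquad ∎$$

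### E.4 Proof of Lemma 4

Evaluate everything at time $T'$ of pre-training and drop the time index. By (C3),

$$\tau=5\delta\bar\alpha T'\asymp\sqrt C\kappa\delta\Lambda .$$

Put $\varepsilon=\delta\tau/(\sqrt C\kappa)$. A regular neuron has $\xi\le\tau/2$, and hence $\nu\le3\sigma\tau\lesssim\delta/(\sqrt C\kappa)$. Using (4) and (C4) for the last estimate, we obtain

$$
\delta^2\Lambda\lesssim\varepsilon,\qquad\tau\nu\lesssim\varepsilon,\qquad\xi^2\lesssim\eta^2\Delta\ell T'/B\lesssim\varepsilon .
$$

Since $f_j\le|w^0[j]|+O(\delta)$, Lemma 1 and (4) give

$$\sum_{j\ge2}\big(w^0[j]^2+a[j]^2\big)\lesssim\delta^2\Lambda+\xi^2\lesssim\varepsilon .$$

Also $\|w^0\|+\|a\|+\|\zeta\|\lesssim\tau$, $\|\zeta\|\le\nu$, and $\|w^0\|^2=\delta^2d+O(\varepsilon)$. Expanding $\|w^0+a+\zeta\|^2$ therefore gives, for every regular neuron,

$$
\|w\|^2=\delta^2d+a[1]^2+2w^0[1]\,a[1]+O(\varepsilon). \tag{7}
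$$

Let $N$ be $\eta/B$ times the number of pre-training examples that contain $p_+$. This number is common to all neurons. Only positive examples contain $p_+$, so $0\le a[1]\le N$.

By Lemma 3, a regular lucky neuron has $a[1]=N$ and $\bar a[1]=\tau$, so $N\ge\tau-\xi\ge\tau/2$. It also has $w^0[1]>\delta\theta_0+\delta/\kappa$. A non-rival has $w^0[1]\le\delta\theta_0$, and $\theta_0>0$. By (7), the squared norm of the first exceeds that of a regular non-rival by at least

$$2N\delta/\kappa-O(\varepsilon)\ge\big(\sqrt C-O(1)\big)\varepsilon>0. \qquad ∎$$

## F Proof of Proposition 1

This section is not needed for Theorem 1.

Let $\sigma=0$, and let the patterns be standard basis vectors. The graph is a union of disjoint cliques, each with one labeled node. A clique with label $y$ carries $p_y,p_3,\dots,p_L$ and a spare copy of $p_3$. The sampler takes $p_3,\dots,p_L$ and tosses a coin of bias $\alpha$. It adds the relevant node on heads and the spare node on tails, so $r=L-1$.

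**Statements (a) and (b).** Group the cliques into independent pairs. The two members of a pair have opposite labels in random order, share one coin, and lie in the same batch. Then (A1)–(A3) hold. Take $\delta=0.1$ and $\eta=1$.

First suppose that pruning ranks the neurons by their *initial* norms. Call a neuron *idle* if its largest initial pattern coordinate has index at least $3$. Its updates cancel within each pair, so it never moves and has the same output on all nodes. The direction of a Gaussian vector is independent of its norm. Hence a given neuron is kept and not idle with probability $2(1-\beta)/L$.

For any re-trained neuron, the outputs on a positive node $v_+$ and a negative node $v_-$ differ by at most

$$|w^T[1]-w^T[2]|\le|w^0[1]-w^0[2]|+\eta J/B .$$

Here $J$ counts the re-training examples with a relevant node. It is independent of the initialization, and $\mathbb E[\eta J/B]=\alpha\eta T$. Sum over both signs and apply Cauchy–Schwarz to the first term. With $m=(1-\beta)L>1$, this gives

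$$\mathbb E\,|g(v_+)-g(v_-)|\le4\delta/\sqrt m+4\alpha\eta T/L .$$

Zero error requires $g(v_+)-g(v_-)\ge2$. Its probability is therefore at most $0.2+2\alpha T/L$.

The printed theorem admits some $T\le Am/\alpha$, for a constant integer $A$. Choose $1-\beta=1/(10A)$ and $L>10A$, and take $K$ and $|\mathcal D|$ as large as that theorem requires. The probability is then at most $0.4$. It remains to make the actual ranking agree with the initial ranking with probability tending to one.

For (a), $T'=1$. Pairs without a relevant node cancel, so the largest displacement of any neuron in pre-training has mean at most $\alpha$. Let $\alpha\to0$ with $d=L$ and $K$ fixed.

For (b), fix all other parameters and let $d\to\infty$. Since $T'\le|\mathcal D|$, pre-training moves a neuron by at most $|\mathcal D|$, and only in its first $L$ coordinates. The changes in squared norm stay bounded in probability, while the gaps between the initial squared norms tend to infinity in probability.

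**Statement (c).** Make all labels and coins independent. Take

$$\alpha=\tfrac12,\qquad\beta=0,\qquad q=d=L,\qquad\delta=\frac1{10\sqrt{\log L}},\qquad T=|\mathcal D|=n,$$

where $n\asymp L^5$ is a multiple of $2T'$, and choose $K$ and $T'$ as in Theorem 1. For large $L$, every hypothesis holds except (C4).

Let $s=\lceil\sqrt{\log L}\rceil$, and let $\mathcal E$ be the following event in re-training:

- the first $s$ labels are positive and the last $s$ are negative;
- none of these $2s$ examples has a relevant node;
- the labels in between have nonnegative partial sums and total zero.

Counting the middle sequences by Catalan numbers gives $\Pr(\mathcal E)\asymp16^{-s}n^{-3/2}=L^{-7.5-o(1)}$.

On $\mathcal E$, consider a positive neuron with $\max_{j\ge3}w^0[j]>0$ and $w^0[1],w^0[2]\le s\eta$. It selects the same irrelevant pattern at every step and ends at its initial weights. A neuron violates these conditions with probability at most $2^{2-L}+2L^{-50}$, and no neuron moves by more than $\eta n$.

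Given $\mathcal E$, the mean output of the positive neurons at a positive node thus has expectation at most $\delta\sqrt{2\log(2L)}+o(1)\le1/2$. The negative neurons only decrease $g$. By Markov's inequality,

$$\Pr(I(g)>0)\ge\Pr(\mathcal E)/2>q^{-10}$$

for large $L$. ∎
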